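# Tight limits of edge-wise convex representations of recourse for the metric probabilistic TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the metric probabilistic traveling salesman problem (PTSP) with $n$ customers who are present independently, each with probability at least a constant $p\in(0,1)$. Wang, Chen, and Ljubić represent its expected recourse by one variable per edge and bound each variable by cuts. We determine how far this approach can be improved. We allow arbitrary branching on the tour variables, and give each node all locally valid inequalities with at most $k$ recourse variables; their formulation has $k=1$.

A trivial argument certifies $p^2$ times the optimum at the root. We construct instances on which any fixed improvement of this ratio requires $n^{\Omega(n)}$ leaves, if $p\ge 1/2$ and $k=n^{o(1)}$. For every $p$ and every $k=o(n^2)$, it requires $2^{\Omega(\min\{n,\,n^2/k\})}$ leaves. For $k=o(n^2)$ and any fixed target ratio strictly between $p$ and $1$, the worst-case number of leaves in this model is $(1+n/k)^{\Theta(n)}$. The bounds need no complexity assumption.

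**Keywords:** Probabilistic traveling salesman problem; convex recourse representation; sparse cuts; branch-and-cut; lower bounds

## 1 Introduction

In the PTSP of Jaillet (1988), a tour is planned before it is known which customers need service. Absent customers are then skipped, and the goal is to minimize the expected cost. An exact algorithm must therefore bound a nonlinear function of the tour from below.

Wang, Chen, and Ljubić (henceforth WCL) write this function as a cost-weighted sum of expected traversal counts (ETCs), one for each edge, and give a convex representation of each ETC. Their branch-and-cut (B&C) algorithm is much faster on benchmarks than the integer L-shaped method of Laporte et al. (1994), and it gains further when the inequalities for a single ETC are strengthened.

One could continue in this direction by using the convex envelope of each ETC, recomputing it at every node, convexifying several ETCs together, or branching differently. In this paper, we bound the worst-case effect of all these improvements combined.

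### 1.1 Review of existing lower bounds

Luedtke et al. (2012) and Boland et al. (2017) studied the loss from convexifying multilinear functions term by term. Dey et al. (2015) studied the closure of a polytope under sparse inequalities, and our relaxations are a variant of theirs. These results do not involve branching.

Basu et al. (2022) proved an $\Omega(2^{n/(2s)})$ bound for branching with $s$-sparse split disjunctions on a knapsack instance. Dey et al. (2023) proved that branch-and-bound with general split disjunctions needs $2^{\Omega(n)}$ nodes for the TSP. Both results concern exact optimization, and both disappear once all valid inequalities in the integer variables are available. We allow all such inequalities and still obtain a constant gap after $n^{\Omega(n)}$ leaves. We know of no earlier worst-case analysis of ETC formulations.

Our proofs use several known ideas. Finding a fractional point in a leaf with many integer points appears in Dey et al. (2023). Lemma 3 is the convexity argument of Kővári et al. (1954), and Lemma 4 is a standard entropy estimate of the kind used by Raz (1998). Gorodezky et al. (2010) and Bhalgat et al. (2011) used graphs of large girth to prove lower bounds for universal tours.

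### 1.2 Contributions and outline

Let $\gamma_p(n,k,N)$ be the fraction of the optimum that $N$ leaves can certify in the worst case, using cuts with at most $k$ recourse variables. It is always at least $p^2$. Fix $\varepsilon>0$. We prove the following for large $n$ and $k\le\delta n^2$, where $\delta>0$ and $C$ depend only on $p$ and $\varepsilon$.

- If $k\le n^\delta$ and $N\le n^{\delta n}$, then $\gamma_p\le\max\{p^2,p/2\}+\varepsilon$ (Theorem 7). For $p\ge1/2$, which includes the experiments of WCL, this matches the trivial bound.
- If $\ln N\le\delta\min\{n,n^2/k\}$, then $\gamma_p\le p^2+\varepsilon$ for every $p$, already on star metrics. The same ratio occurs in the Euclidean plane if $\ln N\le\delta n/\sqrt k$ (Theorem 9).
- If $N\le(1+n/k)^{\delta n}$, then $\gamma_p\le p+\varepsilon$. If $N\ge(1+n/k)^{Cn}$, then $\gamma_p\ge1-\varepsilon$ (Theorem 11).

Section 2 defines the model. Sections 3 and 4 present the two constructions. Section 5 proves the matching upper bound and applies the results to the algorithm of WCL. Section 6 concludes.

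## 2 Problem formulation

In this section, we first define the PTSP and the bounds available to B&C. Then, we prove two probabilistic lemmas.

### 2.1 Problem definition

Let $E$ be the edge set of the complete graph on $n$ customers. The costs $c\in\mathbb R_+^E$ satisfy the triangle inequality, and customers may share a location. Customers are present independently with probabilities in $[p,1]$, and $q:=1-p$. **In all instances that we construct, every probability equals $p$.** Let $\mathcal T$ be the set of incidence vectors of tours.

An *arc* of a tour is a subpath with at least one edge. Its *weight* is the probability that its ends are present and its interior customers are absent. Its *cost* is its weight times the distance between its ends. The ETC $\psi_e(x)$ is the total weight of the two arcs of $x$ whose ends form the pair $e$. Thus,
$$\phi(x)=c^\top\psi(x),\qquad \mathrm{OPT}=\min_{x\in\mathcal T}\phi(x).$$

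Given an integer $L$, an arc is *short* if it has at most $L$ edges, and *long* otherwise. Let $\tau_L:=\sum_{d>L}dq^{d-1}$, which tends to zero as $L$ grows.

**Lemma 1.** *Let $x\in\mathcal T$. The arcs containing a given edge of $x$ have total weight at most $1$. Moreover, $p^2c^\top x\le\phi(x)\le c^\top x$, and the long arcs cost at most $\tau_Lc^\top x$ in total.*

*Proof.* Arcs containing a common edge correspond to disjoint events. With the triangle inequality, this gives $\phi(x)\le c^\top x$. The one-edge arcs give $\psi(x)\ge p^2x$. Finally, an edge lies in at most $d$ arcs with $d$ edges, each of weight at most $q^{d-1}$. □

### 2.2 Sparse relaxations

The formulation of WCL minimizes $c^\top\theta$ subject to $x\in\mathcal T$ and $\theta\ge\psi(x)$. Call a linear inequality in $(x,\theta)$ *$k$-sparse* if at most $k$ of the $\theta$ variables occur in it. Any number of $x$ variables may occur.

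For $U\subseteq\mathcal T$ and $k\ge1$, let $P_k(U)$ be the set of points satisfying all $k$-sparse inequalities valid for $\{(x,\theta):x\in U,\ \theta\ge\psi(x)\}$. Define
$$\mathrm{LB}_{k,N}:=\max_{U_1\cup\dots\cup U_N=\mathcal T}\ \min_{1\le\ell\le N}\ \inf\{c^\top\theta:(x,\theta)\in P_k(U_\ell)\}.$$

The leaves of a search tree that branches on $x$, whether open or pruned, cover $\mathcal T$. Hence $\mathrm{LB}_{k,N}$ is at least the bound of any such tree with $N$ leaves and $k$-sparse local or global cuts. Tours discarded by a reduced-cost fixing count as a leaf. Already $P_1(U)$ enforces $x\in\operatorname{conv}U$ and the convex envelope of every ETC over $U$.

Let $\gamma_p(n,k,N)$ be the infimum of $\mathrm{LB}_{k,N}/\mathrm{OPT}$ over all instances with $n$ customers and $\mathrm{OPT}>0$. The inequalities $\theta_e\ge p^2x_e$ and Lemma 1 give
$$\gamma_p(n,k,N)\ge p^2. \tag{1}$$

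**Lemma 2.** *Suppose that, for every $F\subseteq E$ with $|F|\le k$, there is a random tour $x\in U$ with $\mathbb Ex=\bar x$ and $\mathbb E\psi_e(x)\le\bar\theta_e$ for all $e\in F$. Then $(\bar x,\bar\theta)\in P_k(U)$.*

*Proof.* A valid inequality $u^\top x+v^\top\theta\ge t$ has $v\ge0$. Let $F$ be the support of $v$, and take the expectation of the inequality at $(x,\psi(x))$. □

### 2.3 Two probabilistic lemmas

The first lemma places a whole array of tours in one leaf. The second controls the effect of conditioning on this event. All probability spaces are finite.

**Lemma 3.** *Let $\alpha^1,\dots,\alpha^B$ be copies of $\alpha$ and $\beta^1,\dots,\beta^B$ copies of $\beta$, with all variables independent. If $\mathbb P((\alpha,\beta)\in S)=s$, then all $B^2$ pairs $(\alpha^a,\beta^{a'})$ lie in $S$ with probability at least $s^{B^2}$.*

*Proof.* Let $f$ be the indicator of $S$. By Jensen's inequality, applied twice, the probability is
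$$\mathbb E\Big[\Big(\mathbb E_\beta\prod_af(\alpha^a,\beta)\Big)^B\Big]\ge\Big(\mathbb E_\beta\big[(\mathbb E_\alpha f(\alpha,\beta))^B\big]\Big)^B\ge s^{B^2}.\qquad\square$$

Let $\pi=\bigotimes_i\pi_i$ be a product measure, $\nu=\pi(\cdot\mid A)$ for an event $A$, and $\Gamma\ge8$. Coordinate $i$ is *regular* at $\omega\in A$ if $\nu(\omega_i\mid\omega_{<i})\le\Gamma\pi_i(\omega_i)$. This property depends only on $\omega_{\le i}$.

**Lemma 4.** *(i) Under $\nu$, the expected number of irregular coordinates is at most $2\ln(1/\pi(A))/\ln\Gamma$.*

*(ii) If the event $D$ depends only on $\omega_{<i}$, then for every set $S$,*
$$\nu(D,\ \omega_i\in S,\ i\text{ regular})\le\Gamma\,\pi_i(S)\,\nu(D).$$

*Proof.* Let $r_i=\nu(\omega_i\mid\omega_{<i})/\pi_i(\omega_i)$. Then $\prod_ir_i=1/\pi(A)$ on $A$, and $\mathbb E_\nu[1/r_i]\le1$. Therefore,
$$\sum_i\mathbb E_\nu[\ln r_i-1+1/r_i]\le\ln(1/\pi(A)).$$
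Each bracket is nonnegative, and it is at least $\frac12\ln\Gamma$ when $r_i>\Gamma$. This proves (i). Part (ii) follows by conditioning on $\omega_{<i}$. □

## 3 A factorial lower bound

In this section, we first show that sparse relaxations of layered graphs account for little more than the one-edge arcs. Then, we choose the graph so that the other arcs are expensive.

### 3.1 Tours in layered graphs

A *layered graph* $H$ has layers $V_0,\dots,V_T$ of size $J$, with consecutive layers joined by $\Delta$-regular bipartite graphs. We use the theorem of Egorychev (1981) and Falikman (1981): each such bipartite graph has at least $\Delta^JJ!/J^J\ge(\Delta/\mathrm e)^J$ perfect matchings.

**Proposition 5.** *For all $p\in(0,1)$, $R\ge1$, and $\varepsilon>0$, there are $T$ and $\delta>0$ with the following property. Let the customers form two copies of a layered graph $H$, together with at most $J$ extra customers. Suppose that the edges of both copies cost $1$ and that all costs are at most $R$. If $k\le\delta\Delta$ and $N\le(\Delta/k)^{\delta n}$, then $\mathrm{LB}_{k,N}\le(p^2+\varepsilon)n$.*

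*Proof.* Choose $L,T\ge2$ with $4R(\tau_L+2/T)\le\varepsilon/2$.

*Step 1: The tours.* A *selection* assigns to every vertex outside $V_T$ a neighbor in the next layer. It is *proper* if it is a bijection between every two consecutive layers. A proper selection splits $H$ into $J$ paths, which we list by a fixed order of $V_0$. Its tour runs through each path in turn, forward in the first copy and backward in the second. It then visits the extra customers in a fixed order.

The tour edges outside the two copies are called *links*. They do not depend on the selection, and there are at most $3J\le2n/T$ of them. Let $\rho(x)$ be the part of $\psi(x)$ due to arcs that are long or contain a link. By Lemma 1, $c^\top\rho(x)\le\varepsilon n/8$.

*Step 2: Four tours in one leaf.* Fix a cover of $\mathcal T$ by $N$ sets. For each $v\notin V_T$, draw two independent uniform neighbors $\omega_v^1,\omega_v^2$ in the next layer, and let $\pi$ be the resulting product measure. For $a,b\in\{1,2\}$, selection $ab$ uses $\omega_v^a$ in the even layers and $\omega_v^b$ in the odd layers.

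One selection is proper with probability at least $\mathrm e^{-n}$. So, for some set $U$ of the cover, it gives a tour in $U$ with probability at least $\mathrm e^{-n}/N$. Let $A$ be the event that all four selections give tours $x^{ab}\in U$. Lemma 3 yields $\pi(A)\ge(\mathrm e^{-n}/N)^4$. On $A$,
$$x^{11}+x^{22}=x^{12}+x^{21}. \tag{2}$$

Put $\nu=\pi(\cdot\mid A)$ and $\bar x=\frac12\mathbb E_\nu[x^{11}+x^{22}]$. Order the coordinates $\omega_v^a$ arbitrarily, and let $\Gamma=(\Delta/k)^{1/(4L)}$, which is at least $8$ for small $\delta$. By Lemma 4(i), the expected number of irregular coordinates is at most
$$I:=32Ln\big(\delta+1/\ln(1/\delta)\big).$$

*Step 3: Avoiding a given set of pairs.* Let $\mathcal P$ be the set of paths in $H$ that move forward through the layers and have between $2$ and $L$ edges. A path *occurs* in a selection if all its edges are selected. It occurs *regularly* if, in addition, the coordinates that select them are regular.

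Fix $F$ with $|F|\le k$. Call $P\in\mathcal P$ *watched* if its ends, in either copy, form a pair in $F$. Draw $\omega$ from $\nu$. If a watched path occurs regularly in selection $11$ or $22$, output one of $x^{12},x^{21}$ uniformly. Otherwise, output one of $x^{11},x^{22}$ uniformly. By (2), the output has mean $\bar x$.

Suppose that a watched path $P$ with $d$ edges occurs regularly in the output. Then it does so in a selection $s\in\{12,21\}$, and some watched path $P'$ occurs regularly in a selection $s'\in\{11,22\}$. There are at most $4k$ choices for $s$, $s'$, and the ends of $P'$. Fix one.

Call an edge of $P'$ *shared* if it is an edge of $P$ selected by the same coordinate. The selections $s$ and $s'$ use different coordinates in every second layer, so $P'$ has $m\ge1$ unshared edges. If an unshared edge needs a coordinate used by $P$, the two paths cannot both occur. Otherwise, repeated use of Lemma 4(ii) shows that both occur regularly with probability at most $(\Gamma/\Delta)^{d+m}$.

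There are at most $2^L$ choices for the positions of the shared edges. Given these positions, there are at most $\Delta^{m-1}$ paths $P'$, because the shared edges and the far end of the last unshared edge are determined. Hence $P$ occurs regularly in the output with probability at most
$$v_P:=2^{L+2}\,\frac{k\,\Gamma^L}{\Delta}\Big(\frac\Gamma\Delta\Big)^d.$$

*Step 4: The fractional point.* Define $v_P$ by this formula for every $P\in\mathcal P$. Let $u_P$ be the $\nu$-probability that $P$ occurs irregularly in some selection. A coordinate serves two selections, and affects at most $L^2$ occurring paths in each. Also, at most $n\Delta^d$ paths have $d$ edges. Thus,
$$\sum_Pu_P\le2L^2I,\qquad\sum_Pv_P\le nL2^{L+2}\,\frac{k\,\Gamma^{2L}}\Delta\le nL2^{L+2}\sqrt\delta.$$

Let $\chi_P$ be the incidence vector of the two pairs formed by the ends of $P$ in the two copies. Let $\bar x'$ be $\bar x$ with the links set to zero. The vector
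$$\bar\theta=p^2\bar x'+\mathbb E_\nu\sum_{a,b}\rho(x^{ab})+\sum_{P\in\mathcal P}(u_P+v_P)\chi_P$$
does not depend on $F$, and it bounds the expected ETCs of the output on $F$. By Lemma 2, $(\bar x,\bar\theta)\in P_k(U)$. The first two terms cost at most $p^2n+\varepsilon n/2$. Since $c^\top\chi_P\le2R$, the last term costs at most $\varepsilon n/2$ for small $\delta$. □

### 3.2 Instances of large girth

We next show that every tour is expensive when the metric is locally a tree.

**Lemma 6.** *For all $p\in(0,1)$ and $\varepsilon>0$, there is an integer $R$ with the following property. Let $G$ be a graph of girth greater than $R^3$ on $n\ge R^2$ customers, and let $c=\min\{\operatorname{dist}_G,R\}$. Then $\mathrm{OPT}\ge(1-\varepsilon)\min\{1,2p\}\,n$.*

*Proof.* Fix integers $h$ and $R\ge2h$. Consider a segment of $R$ consecutive customers of any tour. Take a shortest path for every two of them at distance less than $R$. The union has at most $R^3$ edges, so it is a forest. Add edges to obtain a tree containing the segment, and contract each vertex outside the segment into a neighbor. This gives a tree on the segment, with unit edges, whose distances are at most $c$.

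It suffices to count how often the path through the present customers of the segment crosses each tree edge. Let $Z$ consist of the first $h$ and the last $h$ customers of the segment. Each tree edge splits the segment into two sides, and we consider three cases.

(i) One side contains $Z$. Pick a customer on the other side. With probability at least $p(1-2q^h)$, it is present, as are one of the first $h$ and one of the last $h$ customers. The edge is then crossed at least twice.

(ii) Both sides have at least $h$ customers. Then the edge is crossed with probability at least $1-2q^h$.

(iii) Some side has fewer than $h$ customers and meets $Z$. The sides of this size containing a given customer are nested, so there are at most $2h^2$ such edges.

Summing over disjoint segments gives
$$\mathrm{OPT}\ge\lfloor n/R\rfloor\,(R-1-2h^2)(1-2q^h)\min\{1,2p\}.$$
Choose $h$ large, and then $R$ large. □

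We also use the theorem of Erdős and Sachs (1963): for $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $d^g$ vertices.

**Theorem 7.** *For all $p\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$ such that the following hold for $n\ge1/\delta$.*

*(i) If $k\le n^\delta$ and $N\le n^{\delta n}$, then $\gamma_p(n,k,N)\le\max\{p^2,p/2\}+\varepsilon$.*

*(ii) If $k\le\delta n$ and $N\le(n/k)^{\delta n}$, then $\gamma_p(n,k,N)\le p+\varepsilon$.*

*Proof.* (i) Take $R$ from Lemma 6 and then $T$ from Proposition 5, both with a small error $\varepsilon'$. Let $g=R^3+1$ and $\Delta=\lfloor n^{1/(2g)}/2\rfloor$. The bipartite double cover of an Erdős–Sachs graph is $2\Delta$-regular, has girth at least $g$, and has at most $\sqrt n$ vertices per side. Take as many disjoint copies as possible such that the total side size $J$ satisfies $2(T+1)J\le n$. For large $n$, at most $J$ customers remain.

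Split this bipartite graph into two $\Delta$-regular subgraphs. Form $H$ by using the two sides alternately as layers, and the two subgraphs alternately between them. A cycle in $H$ projects to a closed nonbacktracking walk, so $H$ has girth at least $g$.

Let $G$ consist of two copies of $H$ and the remaining customers as isolated vertices, and use the costs of Lemma 6. For small $\delta$ we have $\Delta/k\ge n^{1/(4g)}$, so Proposition 5 applies. Hence
$$\frac{\mathrm{LB}_{k,N}}{\mathrm{OPT}}\le\frac{p^2+\varepsilon'}{(1-\varepsilon')\min\{1,2p\}}\le\max\{p^2,p/2\}+\varepsilon.$$

(ii) Let all costs equal $1$, so that $\mathrm{OPT}\ge pn-1$. Use complete bipartite graphs with $\Delta=J=\lfloor n/(2T+2)\rfloor$. For small $\delta$ we have $\Delta/k\ge\sqrt{n/k}$, and Proposition 5 applies with $R=1$. □

## 4 A lower bound for cuts with many recourse variables

In this section, we show that (1) is tight for every $p$, even when a cut may contain a small constant fraction of all recourse variables. Such a cut can contain every edge at a customer. We therefore construct tours in which all edges at a chosen group of customers can be made cheap at once.

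### 4.1 The instances and their tours

The construction has parameters $\eta\in(0,1/2)$, $b=\lceil10/\eta\rceil$, and integers $L$, $M$, and $J$, where $J\ge4$ is even. It is based on a closed walk with $J$ steps of length $1$, called *junctions*. Each junction has an *inner* and an *outer* location. We use two layouts.

- **Star.** There is a hub at distance $1$ from $J/2$ tips, which are at distance $2$ from each other. The walk returns to the hub after each tip. The hub is the outer location of every junction.
- **Polygon.** The walk follows a regular $J$-gon with unit sides. The first end of each side is its inner location.

A *unit* consists of $L+2$ customers at one location: a *head*, a *tail*, and a directed path of $L$ customers called a *block*. The head and the tail form a *socket*. Any block can be *loaded* into any socket, which gives the path head, block, tail.

Each junction has its own pool of $M$ units at its inner location, and a pool of $M'$ units at its outer location. In the polygon, each junction has its own outer pool and $M'=M$. In the star, all junctions share one outer pool and $M'=JM$.

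The remaining customers form a fixed cycle that follows the walk. Its $J$ edges of cost $1$ are the *main slots*. Each socket also has a *home slot*, which is an edge of cost $0$ at its location. On each side of every slot lies a *guard* of $L$ consecutive customers at one location, and all guards are disjoint. Any $n\ge12LJM$ suffices, since surplus customers can be put on the cycle.

Every location holds at least $L$ customers. In the star, the connection to a tip is traversed at least twice whenever the tip and the hub have present customers. In the polygon, a location is left at cost at least $1$ whenever it and the next location have present customers. In both layouts,
$$\mathrm{OPT}\ge(1-q^L)^2J. \tag{3}$$

We make three independent random choices for each junction $j$.

- The *draw* $\lambda_j$ lists $b$ units from the inner pool and $b$ from the outer pool, all uniform and independent.
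- The *routing* $\alpha_j$ picks one inner and one outer position of this list uniformly.
- The *loading* $\beta_j$ is a permutation of the $2b$ positions that assigns blocks to sockets. Inner blocks are assigned uniformly to inner sockets, and outer blocks uniformly to outer sockets. Then, with probability $\eta$, the blocks in a uniform inner socket and a uniform outer socket are *swapped*.

Call $\lambda=(\lambda_j)_j$ *proper* if no unit is drawn twice. In this case, we build a tour $x(\lambda,\alpha,\beta)$. Drawn sockets are loaded according to $\beta$, and the others hold their own blocks. The two sockets picked by $\alpha_j$ are inserted into main slot $j$, each on its own side, with their heads adjacent. All other sockets are inserted at home in a fixed direction.

The edges at the ends of blocks depend only on $(\lambda,\beta)$, and all other edges depend only on $(\lambda,\alpha)$. Thus,
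$$x(\lambda,\alpha,\beta)=X_\lambda(\alpha)+Y_\lambda(\beta). \tag{4}$$

The head–head edges and the edges at the ends of swapped blocks cost $1$, and all other tour edges cost $0$. Hence $c^\top x\le5J$. A short arc has no entire block or guard in its interior. So a short arc *whose ends have different locations* is of one of three types.

**Type I.** It is a head–head edge. These arcs depend only on $(\lambda,\alpha)$ and cost $p^2J$ in total.

**Type II.** It contains no head–head edge. It then contains exactly one edge of cost $1$, at an end of a swapped block. Given $(\lambda,\beta)$, such arcs depend only on whether the socket of that block is at home or in its main slot. Counting both possibilities bounds their contribution to $\psi$ by a vector that depends only on $(\lambda,\beta)$. By Lemma 1, this vector costs at most $8$ per swap.

**Type III.** It properly contains the head–head edge of a junction $j$. Its ends then belong to an inner and an outer unit drawn for $j$. Give a head depth $0$, and the $i$-th customer of a block depth $i$. If the ends form the pair $e$ and have depths $i$ and $i'$, the weight is $w_e:=p^2q^{i+i'}$. For two given units, these numbers sum to at most $1$.

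### 4.2 Hiding a unit

Take $B$ independent routings $\alpha^1,\dots,\alpha^B$ and $B$ independent loadings $\beta^1,\dots,\beta^B$, each with one component per junction. A perfect matching between routings and loadings defines $B$ tours. By (4), their average does not depend on the matching.

Call junction $j$ *typical* if every value of $\alpha_j$, and every value of $\beta_j$, occurs between half and twice its expected number of times.

**Lemma 8.** *Let $\lambda$ be proper, $j$ typical, and $o$ a unit drawn for $j$. There is a perfect matching none of whose tours has a type III arc with an end in $o$.*

We say that this matching *hides* $o$.

*Proof.* By symmetry, let $o$ be inner. It suffices to ensure two properties. The block of $o$ is never in the main slot, and whenever the socket of $o$ is there, the opposite socket holds an inner block.

For each drawn outer socket $s$, at most $2B/b^2$ routings pick $s$ and the socket of $o$. Consider the loadings that put an inner block into $s$ and put the block of $o$ into neither of these two sockets. Their number is at least
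$$\frac B2\cdot\frac\eta b\Big(1-\frac2b\Big)\ge\frac{2B}{b^2}.$$
These sets of loadings are disjoint for different $s$. We can therefore match all routings that pick the socket of $o$ to such loadings.

There remain $B'\ge(1-2/b)B\ge0.8B$ routings and $B'$ loadings. Forbid a pair if it puts the block of $o$ into the main slot. A loading is forbidden for at most $2B/b$ routings. A routing is forbidden for at most $4B/b$ loadings, because a given block enters a given socket with probability at most $1/b$. Both numbers are at most $B'/2$, so Hall's theorem completes the matching. □

### 4.3 The lower bound

We are now ready to prove the main result of this section.

**Theorem 9.** *For all $p\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $1+\ln N\le\delta\min\{n,n^2/k\}$, then some star instance with $n$ customers satisfies*
$$\mathrm{LB}_{k,N}\le(p^2+\varepsilon)\,\mathrm{OPT}.$$
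*If $1+\ln N\le\delta n/\sqrt k$, then some instance in the Euclidean plane satisfies the same inequality.*

*Proof.* *Step 1: Parameters.* Choose $\eta$ with $(p^2+19\eta)/(1-\eta)^2\le p^2+\varepsilon$, and set
$$\zeta=\frac{\eta}{9(b^2+8)},\qquad\kappa=\Big(\frac\eta{80b^4}\Big)^2.$$
By the law of large numbers, choose $B$ so that a junction is atypical with probability at most $\zeta$. Then choose $L$ with $q^L\le\eta$ and $5B^2\tau_L\le\eta$.

Let $J$ be the least even integer with $J\ge2B^2(1+\ln N)/\zeta$, and let $M=\lfloor n/(12LJ)\rfloor$. For small $\delta$, we have $M\ge n/(24LJ)$, and hence
$$M\ge8b^2/\zeta,\qquad k\le\kappa MM'. \tag{5}$$
The second inequality holds because $MM'$ is at least $n^2/(576L^2J)$ for the star, and at least $n^2/(24LJ)^2$ for the polygon.

*Step 2: An array of tours in one leaf.* Let $\omega_j=(\lambda_j,\alpha_j^1,\dots,\alpha_j^B,\beta_j^1,\dots,\beta_j^B)$, and let $\pi$ be the product law of $(\omega_j)_j$. Each of the $2bJ$ drawn units repeats an earlier one with conditional probability at most $b/M$. By (5), $\lambda$ is proper with probability at least $(1-b/M)^{2bJ}\ge\mathrm e^{-\zeta J/2}$.

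Fix a cover of $\mathcal T$ by $N$ sets. Conditional on $\lambda$ being proper, some set $U$ of the cover contains $x(\lambda,\alpha^1,\beta^1)$ with probability at least $1/N$. Let $A$ be the event that $\lambda$ is proper and all $B^2$ tours lie in $U$. Lemma 3 for each $\lambda$, followed by Jensen's inequality, gives
$$\pi(A)\ge\mathrm e^{-\zeta J/2}N^{-B^2}\ge\mathrm e^{-\zeta J}.$$

Put $\nu=\pi(\cdot\mid A)$ and $\Gamma=8$. Let $\bar x$ be the $\nu$-expectation of the average of the $B^2$ tours. A junction is *good* if it is regular and typical, and *bad* otherwise. By the two parts of Lemma 4,
$$\mathbb E_\nu[\text{number of bad junctions}]\le\zeta J+8\zeta J=9\zeta J. \tag{6}$$

*Step 3: Choosing the unit to hide.* Fix $F$ with $|F|\le k$. Let $G_j$ be the bipartite graph between the two pools of junction $j$, in which two units are adjacent if a pair in $F$ joins them. The inner pools are disjoint, so these graphs have at most $k$ edges in total.

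Call an inner unit *heavy* if its degree exceeds $\sqrt\kappa M'$. By (5), there are at most $\sqrt\kappa M$ heavy units. On each edge of $G_j$, *mark* the inner end if it is heavy, and the outer end otherwise. For any unit, the edges on which it is unmarked reach at most a $\sqrt\kappa$ fraction of the opposite pool.

Junction $j$ is *hit* if $G_j$ has an edge between two units of $\lambda_j$. Draw $\omega$ from $\nu$. At the first junction that is good and hit, take such an edge and hide its marked end by Lemma 8. If there is no such junction, take any matching. Output one of the $B$ matched tours uniformly. This tour lies in $U$ and has mean $\bar x$.

Fix an edge $\{o,o'\}$ of $G_j$. We claim that
$$\nu(o,o'\text{ are drawn for }j,\ j\text{ is good, neither is hidden})\le\frac\eta{MM'}. \tag{7}$$
This event can arise in two ways.

(i) An earlier junction is good and hit. Under $\pi$, two given units from the two pools of a junction are both drawn for it with probability at most $b^2/(MM')$. By Lemma 4(ii) and (5), an earlier junction is good and hit with probability at most $8b^2\kappa$. That event depends only on $\omega_{<j}$. A second use of Lemma 4(ii) bounds the probability of this case by $64b^4\kappa/(MM')$.

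(ii) Some edge between units of $\lambda_j$ has its marked end outside $\{o,o'\}$. There are $b^2$ choices for the positions of $o$ and $o'$ in $\lambda_j$. There are at most $2b^2$ choices for the positions of the unmarked and the marked end, and the latter differs from the other three positions. Given all other draws, it holds a suitable unit with $\pi$-probability at most $\sqrt\kappa$. By Lemma 4(ii), this case has probability at most $16b^4\sqrt\kappa/(MM')$.

Since $80b^4\sqrt\kappa=\eta$, the claim follows.

*Step 4: The fractional point.* Set $\bar\theta_e=2$ for pairs at a common location, which costs nothing. On the other pairs, let $\bar\theta$ be the sum of the following four vectors.

1. The expected contribution of the long arcs, summed over all $B^2$ tours. It costs at most $5B^2\tau_LJ\le\eta J$.
2. The expected type I contribution, averaged over the routings. It costs $p^2J$.
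3. The expected type II bound, averaged over the loadings. At a typical junction, at most $2\eta B$ loadings have a swap. By (6), the cost is at most $16\eta J+72\zeta J$.
4. For each pair $e$ of head or block customers from units $o,o'$ in the two pools of a junction $j$, the amount
$$w_e\Big(\nu(o,o'\text{ are drawn for }j,\ j\text{ is bad})+\frac\eta{MM'}\Big).$$
By (6), the total cost is at most $9b^2\zeta J+\eta J$.

None of these vectors depends on $F$. Given $\omega$, the routing and the loading of the output are each uniform among the $B$ candidates. So the first three vectors bound the expected contributions of long, type I, and type II arcs. By (7), the fourth bounds the expected type III contribution on $F$.

Lemma 2 gives $(\bar x,\bar\theta)\in P_k(U)$, and $c^\top\bar\theta\le(p^2+19\eta)J$. Together with (3), this proves the theorem. □

## 5 The worst-case number of leaves

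In this section, we first show that the exponents obtained above cannot be improved, except possibly in the plane. Then, we return to the algorithm of WCL.

### 5.1 A matching upper bound

**Proposition 10.** *For all $p,\varepsilon\in(0,1)$, there is $C$ such that $\gamma_p(n,k,N)\ge1-\varepsilon$ whenever $1\le k\le|E|$ and $N\ge(1+n/k)^{Cn}$.*

*Proof.* Split $E$ into $r\le n^2/k$ groups $E_1,\dots,E_r$ of at most $k$ edges, and write $\phi_i(x)=\sum_{e\in E_i}c_e\psi_e(x)$. Choose $L$ with $\tau_L\le\varepsilon p^2/2$, and put $m=\min\{r,Ln\}$ and $s=\lceil2m/\varepsilon\rceil$. For each $a\in\mathbb Z_+^r$ with $(1-\varepsilon)s\le\sum_ia_i\le s$, let
$$U_a=\{x\in\mathcal T:\phi_i(x)\ge a_i\,\mathrm{OPT}/s\ \text{ for all }i\}.$$
The inequalities $\sum_{e\in E_i}c_e\theta_e\ge a_i\,\mathrm{OPT}/s$ are $k$-sparse and valid for $U_a$. Their sum certifies $(1-\varepsilon)\mathrm{OPT}$.

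These sets cover $\mathcal T$. Indeed, the short arcs of a tour $x$ contribute to at most $m$ groups, and by Lemma 1 they cost at least $(1-\varepsilon/2)\mathrm{OPT}$. Hence
$$\sum_i\lfloor s\,\phi_i(x)/\mathrm{OPT}\rfloor\ge(1-\varepsilon/2)s-m\ge(1-\varepsilon)s.$$
Lowering some of these integers, if necessary, gives a vector $a$ with $x\in U_a$.

There are at most $\binom{s+r}r$ sets. If $k\ge n$, this is at most $2^{s+r}=2^{O(n^2/k)}$, while $(1+n/k)^n\ge2^{n^2/k}$. If $k<n$, then $s\le C'n$ for a constant integer $C'$. The number of sets is then at most $(\mathrm e(1+r/n))^{C'n}\le(1+n/k)^{3C'n}$. □

This cover is a certificate. We do not claim that it can be found efficiently or reached by branching on single variables.

**Theorem 11.** *For all $p,\varepsilon\in(0,1)$, there are $\delta>0$ and $C$ such that, for $1\le k\le\delta n^2$,*
$$\gamma_p(n,k,N)\le p+\varepsilon\ \text{ if }N\le(1+n/k)^{\delta n},\qquad\gamma_p(n,k,N)\ge1-\varepsilon\ \text{ if }N\ge(1+n/k)^{Cn}.$$

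*Proof.* The second part is Proposition 10. For the first, let $\delta_1\le1/2$ be a constant for which Theorem 7 holds, and put $r=\min\{n,n^2/k\}\ge\delta^{-1/2}$. If $k\le\delta_1n$, then $1+n/k\le(n/k)^2$, and Theorem 7(ii) applies for small $\delta$. Otherwise, $n\ln(1+n/k)\le r/\delta_1$, and Theorem 9 applies for small $\delta$. □

### 5.2 Consequences for the algorithm of WCL

All constraints in the formulations of WCL, including the enhanced ETC inequalities, are $1$-sparse. Their implementation adds one dense inequality, numbered (28) in their paper. It has the form $c^\top\theta\ge\hat c^\top x$. When all probabilities equal $p$, its coefficients satisfy
$$\hat c_{ij}\le p^2c_{ij}+\frac{pq}2\Big(\min_{\ell\ne i,j}c_{i\ell}+\min_{\ell\ne i,j}c_{j\ell}\Big).$$

**Corollary 12.** *Fix $p\in(0,1)$ and $\varepsilon>0$. Consider any B&C algorithm that branches on $x$ and uses only $1$-sparse inequalities and $c^\top\theta\ge\hat c^\top x$.*

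*(i) On some metric instances, it needs $n^{\Omega(n)}$ leaves to certify $(\max\{p,1/2\}+\varepsilon)\mathrm{OPT}$.*

*(ii) On some instances in the Euclidean plane, it needs $2^{\Omega(n)}$ leaves to certify $(p^2+\varepsilon)\mathrm{OPT}$.*

*Proof.* (i) Take the instance of Theorem 7(i) and the point $(\bar x,\bar\theta)$ of Proposition 5. We have $\hat c_e\le p$ on the edges of the two copies of $H$, and $\hat c_e\le R$ on the links. So $\hat c^\top\bar x\le(p+\varepsilon')n$. Increasing $\bar\theta$ preserves membership in $P_1(U)$, and the dense inequality can thus be satisfied at cost at most $(p+\varepsilon')n$. Now apply Lemma 6.

(ii) In the instances of Theorem 9, both minima are zero. The dense inequality then follows from $\theta\ge p^2x$. □

For example, let $p=0.9$. A gap of nearly 19% survives $n^{\Omega(n)}$ leaves under every edge-wise representation. A gap of nearly 10% survives even after the dense inequality is added.

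## 6 Conclusion and future work

For independent customers with probabilities at least $p\ge1/2$, edge-wise convex representations have no intermediate worst-case guarantee. They certify only the trivial ratio $p^2$ until the tree has $n^{\Omega(n)}$ leaves, and complete enumeration needs no more than $n^n$. For every $p$ and $n\le k=o(n^2)$, the same jump from $p^2$ to $1$ occurs at $k\ln N=\Theta(n^2)$. Our constants are very small, so these results do not conflict with the success of WCL on instances with up to 300 customers.

The model excludes branching on $\theta$, additional variables, and inequalities that cut off feasible but dominated values of $\theta$. These, along with dense cuts, remain possible routes to better guarantees. For instance, the bound (3) follows at the root from one dense inequality per location, on the total ETC of the edges leaving it.

One question remains within the model. We have not determined the exact ratio for $N$ between $2^{\Theta(n)}$ and $(n/k)^{\Theta(n)}$ when $p<1/2$, or when $k$ is a fixed power of $n$ smaller than $n$.

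## References

Basu A, Conforti M, Di Summa M, Jiang H (2022) Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. *Combinatorica* 42:971–996.

Bhalgat A, Chakrabarty D, Khanna S (2011) Optimal lower bounds for universal and differentially private Steiner trees and TSPs. *Proceedings of APPROX/RANDOM 2011*.

Boland N, Dey SS, Kalinowski T, Molinaro M, Rigterink F (2017) Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming* 162:523–535.

Dey SS, Dubey Y, Molinaro M (2023) Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198:539–559.

Dey SS, Molinaro M, Wang Q (2015) Approximating polyhedra with sparse inequalities. *Mathematical Programming* 154:329–352.

Egorychev GP (1981) The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42:299–305.

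Erdős P, Sachs H (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12:251–257.

Falikman DI (1981) Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29:475–479.

Gorodezky I, Kleinberg RD, Shmoys DB, Spencer G (2010) Improved lower bounds for the universal and a priori TSP. *Proceedings of APPROX/RANDOM 2010*.

Jaillet P (1988) A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research* 36(6):929–936.

Kővári T, Sós VT, Turán P (1954) On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3:50–57.

Laporte G, Louveaux FV, Mercure H (1994) A priori optimization of the probabilistic traveling salesman problem. *Operations Research* 42(3):543–549.

Luedtke J, Namazifar M, Linderoth J (2012) Some results on the strength of relaxations of multilinear functions. *Mathematical Programming* 136:325–351.

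Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

Wang YR, Chen WK, Ljubić I. An exact algorithm for the probabilistic TSP via a new tractable convex representation of recourse. Preprint.
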